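# Value functions and the dimension of the state in parametric dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value function of a discrete optimal control problem with linear dynamics determines how many state variables are needed. Suppose that the problem has $m$ states, compact control sets and $C^{1,1}$ costs. On any bounded set of parameters, its value function is also that of a problem with $\lfloor m/2\rfloor+1$ states, additional controls and continuously differentiable costs. More generally, $n$ states suffice with costs of class $C^s$, $0<s<2$, whenever $n>sm/2$. Among problems that have optimal solutions, this inequality is also necessary if the Hessian block of the value function coupling past and future parameters has rank $m$ on a set of positive measure. Under the same conditions, convex problems allow no reduction.

**Key words:** Dynamic programming, value functions, state dimension, adjoint equation, nonconvex costs, Sard-type theorems.

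## 1 Introduction

This paper concerns discrete optimal control problems of the following type. Given a parameter $w=(w_0,\dots,w_{N-1})$, choose a control $u=(u_0,\dots,u_{N-1})$ and a path $x=(x_0,\dots,x_N)$ so as to minimize

$$\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N)\tag{1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1,\tag{2}$$

$$u_k\in\Omega_k,\qquad k=0,\dots,N-1,\tag{3}$$

$$x_0=c.\tag{4}$$

Here

- $N\ge2$ is the horizon and $c$ is a fixed initial state;
- $x_k$, $u_k$, $w_k$ belong to Euclidean spaces $X_k$, $U_k$, $W_k$ of positive dimension;
- $A_k$, $B_k$, $T_k$ are linear maps and $\Omega_k\subset U_k$ is nonempty;
- the costs $h_k$ are real-valued.

Inventory control, with $x_{k+1}=x_k+u_k-w_k$, is the standard instance. There $\dim X_k$ is the number of goods kept in stock.

Let $W=\prod_kW_k$ and $\Omega=\prod_k\Omega_k$. We write $J(u,w)$ for the cost (1) along the path generated by $(u,w)$. The value function is $V(w)=\inf_{u\in\Omega}J(u,w)$, and $S(w)$ is the set of optimal pairs $(x,u)$.

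Subgradients of $V$ were studied by Seeger [17] for convex data and by Kien, Liou, Wong and Yao [10] for nonconvex data; see also [2, 4, 19]. In [10] the costs are Fréchet differentiable along an optimal path, the $T_k$ are surjective and the $\Omega_k$ are normally regular. Every Fréchet subgradient of $V$ is then shown to have components $\nabla_wh_k+T_k^*z_{k+1}^*$, where

$$z_N^*=\nabla h_N(x_N),\qquad z_k^*=\nabla_xh_k(x_k,u_k,w_k)+A_k^*z_{k+1}^*\quad(1\le k\le N-1).\tag{5}$$

A converse is given there when $S$ has an upper Lipschitzian selection.

In these formulas, the stages before and after time $k$ interact only through the pair $(x_k,z_k^*)$. This suggests an inverse question. How many state variables does a given value function require, and is the answer the same for the differentiable nonconvex costs of [10] as for smooth or convex costs?

In related problems the answer is governed by a rank. Abelson [1] showed that the rank of the mixed Hessian of a function of two vectors is a lower bound for the number of smooth real messages needed to compute it; see also [13]. Xu [21] recently proved, for weighted reward streams, that a Hankel rank remains the least state dimension even when the state is an arbitrary continuous function of the stream. Without regularity, dimension bounds can be defeated by space-filling curves, as is well known in the theory of message spaces [15]. However, a map of an $n$-cube onto an $m$-cube has Hölder exponent at most $n/m$, so substituting it for the state does not give differentiable costs.

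We show that the critical exponent for problem (1)–(4) is $2n/m$. The rank bound is valid for $C^{1,1}$ costs and for convex data, but it fails by a factor of almost two for $C^1$ costs. The new state will be a label for the pair $(x_k,z_k^*)$. We know of no earlier result giving either this reduction or the matching lower bound.

Several of the ideas used come from elsewhere. Representations by envelopes of quadratic functions are used in [6, 12], and the exponent $m/2$ appears in the corresponding approximation bounds [7]. Coding by a Cantor set goes back to Whitney [20] and Kaufman [9], and adding ever faster oscillations recalls Nash [16]. The lower bound is a Sard-type theorem at a critical exponent, in the spirit of [3]. Its proof uses Minty's change of variables [14] and the argument of Marchaud's inequality.

We need some terminology. The horizon and the spaces $W_k$ stay fixed. A problem of the form (1)–(4) *realizes* a real function $V$ on $D\subset W$ if, for every $w\in D$, it has an optimal solution and its optimal value is $V(w)$.

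A function is of *class $C^s$* if it is locally $s$-Hölder (for $0<s<1$), continuously differentiable (for $s=1$), or has a locally $(s-1)$-Hölder gradient (for $1<s<2$). It is of class $C^{1,1}$ if its gradient is locally Lipschitz. A function $\theta$, finite at $\bar x$, is *upper $s$-smooth at $\bar x$* if there are $z$ and $K$ such that

$$\theta(x)\le\theta(\bar x)+\langle z,x-\bar x\rangle+K|x-\bar x|^s\quad\text{for }x\text{ near }\bar x.\tag{6}$$

Functions of class $C^s$ have this property everywhere. Fréchet differentiability at $\bar x$ implies it for $s=1$. The property persists when $s$ is decreased.

A map $\theta$ is *upper Lipschitzian at $\bar w$* if $|\theta(w)-\theta(\bar w)|\le C|w-\bar w|$ near $\bar w$.

We say that $V$ has *Hessian $H$ at $w$*, where $H$ is symmetric, if

$$V(w+t)=V(w)+\langle\nabla V(w),t\rangle+\tfrac12\langle Ht,t\rangle+o(|t|^2).$$

For $1\le k\le N-1$, let $H_k(w)$ be the block of $H$ coupling $(w_0,\dots,w_{k-1})$ with $(w_k,\dots,w_{N-1})$. For an open set $O\subset W$, let $r_k(V,O)$ be the least integer $r\ge0$ such that $\operatorname{rank}H_k(w)\le r$ at almost all points of $O$ where the Hessian exists. If the costs are $C^{1,1}$ and $\Omega$ is compact, then $V$ is locally semiconcave, so the Hessian exists almost everywhere by Alexandrov's theorem.

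Our first result reduces the number of states.

**Theorem 1.1** *Let $h_0,\dots,h_N$ be of class $C^{1,1}$, let the $\Omega_k$ be compact, and let $D\subset W$ be bounded. Let $0<s<2$, and let $n_0,\dots,n_N$ be positive integers with*

$$n_k>\frac s2\dim X_k,\qquad k=1,\dots,N-1.$$

*Then $V$ is realized on $D$ by a problem with costs of class $C^s$, states $\xi_k\in\mathbb R^{n_k}$, controls $(u_k,v_k)\in\Omega_k\times\mathbb R^{n_{k+1}}$ and state equation*

$$\xi_{k+1}=\tilde A_k\xi_k+v_k+\tilde T_kw_k.\tag{7}$$

*The linear maps $\tilde A_k,\tilde T_k$ and the initial state may be prescribed arbitrarily. The total cost $\tilde J$ of the new problem satisfies*

$$J(u,w)=\min_v\tilde J(u,v,w)\qquad\text{for all }u\in\Omega,\ w\in D.\tag{8}$$

*Suppose in addition that $n_k\le\dim X_k$ for $1\le k\le N-1$. If $S$ has a selection that is upper Lipschitzian at $\bar w\in\operatorname{int}D$, then so does the new solution map.*

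By (8), the optimal controls $u$ are also preserved. The second result is a lower bound. It places no restriction on the dimension of the controls or on $A_k,B_k,T_k$.

**Theorem 1.2** *Suppose that problem (1)–(4) realizes $V$ on a nonempty open set $O$, and let $1\le k\le N-1$.*

*(a) Let $0<s<2$. Assume that for each $w\in O$ there is $(x,u)\in S(w)$ such that $h_j(\cdot,u_j,w_j)$ is upper $s$-smooth at $x_j$ for $k\le j<N$, and $h_N$ is upper $s$-smooth at $x_N$. Then*

$$\dim X_k>\frac s2\,r_k(V,O).$$

*(b) If all the $h_j$ and $\Omega_j$ are convex, then $\dim X_k\ge r_k(V,O)$.*

Letting $s\to2$ in (a) gives $\dim X_k\ge r_k(V,O)$ for $C^{1,1}$ costs too. When this rank bound is attained, the two theorems give the exact answer.

**Corollary 1.1** *Let the costs be $C^{1,1}$, the $\Omega_k$ compact, and $O$ bounded and open. Suppose that $r_k(V,O)=\dim X_k=m_k$ for $1\le k\le N-1$. For $0<s<2$, the function $V$ is realized on $O$ with costs of class $C^s$ and state dimensions $n_k$ if and only if $n_k>sm_k/2$ for all these $k$. In particular, the least dimensions are $\lfloor m_k/2\rfloor+1$, both for $C^1$ costs and for Fréchet differentiable costs.*

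If $r_k(V,O)<\dim X_k$, the two bounds may differ, and we do not determine the least dimension for each such $V$. We can, however, determine the dimensions that suffice for all $C^{1,1}$ functions. Put

$$d_k=\min\Big\{\sum_{j<k}\dim W_j,\ \sum_{j\ge k}\dim W_j\Big\}.$$

**Theorem 1.3** *Let $0<s<2$, let $n_0,\dots,n_N$ be positive integers, and let $O\subset W$ be nonempty, bounded and open. Every $C^{1,1}$ function on $W$ is realized on $O$ with costs of class $C^s$ and state dimensions $n_k$ if and only if $n_k>sd_k/2$ for $1\le k\le N-1$. In that case one may use the state equation (7), with the unconstrained $v_k$ as the only controls.*

Taking scalar states and parameters gives an analogue of Kolmogorov's superposition theorem [11] with an exact exponent.

**Corollary 1.2** *Let $0<s<2$. Every $C^{1,1}$ function on $\mathbb R^N$ is realized on $(0,1)^N$ by a scalar inventory problem $x_{k+1}=x_k+u_k-w_k$ with costs $h_k(x_k,u_k,w_k)$ and $h_N(x_N)$ of class $C^s$ if and only if $s\lfloor N/2\rfloor<2$.*

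The proofs rest on two abstract results, given in Sections 2 and 3. Section 4 applies them to problem (1)–(4). We freely use standard facts of convex analysis [8], Rademacher's theorem and the area formula [5]. The letter $C$ denotes constants that may change from line to line.

## 2 A result on factorization through fewer variables

Write

$$\Delta_e\theta(z)=\theta(z+e)+\theta(z-e)-2\theta(z).$$

Unless stated otherwise, estimates of $\Delta_e\theta$ are meant for all $z$ and $e$.

If $\theta$ is continuous and $|\Delta_t\theta|\le C_0|t|^2$, then $\theta+\frac{C_0}2|\cdot|^2$ is convex and $\theta-\frac{C_0}2|\cdot|^2$ is concave. Hence $\theta$ is differentiable and

$$|\theta(x+t)-\theta(x)-\langle\nabla\theta(x),t\rangle|\le\tfrac{C_0}2|t|^2.\tag{9}$$

In this section $0<s<2$, and $m,n$ are positive integers with $2n>sm$.

**Theorem 2.1** *Let $Y$ be a Euclidean space, and let $F:\mathbb R^m\times Y\to\mathbb R$ be continuous with*

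$$|\Delta_{(t,e)}F|\le C_0|t|^2+\sigma(e),\tag{10}$$

*where $\sigma:Y\to[0,\infty)$ and $\sigma(0)=0$. For each bounded set $E\subset\mathbb R^m\times Y$ there are continuous functions $\phi:\mathbb R^m\times\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\times Y\to\mathbb R$ such that:*

*(a) $|\Delta_{(t,h)}\phi|\le C(|t|^2+|h|^s)$ and $|\Delta_{(h,e)}G|\le C|h|^s+\sigma(e)$;*

*(b) $F(x,y)\le\phi(x,\xi)+G(\xi,y)$ for all $x,\xi,y$, with equality if and only if $\nabla_x\phi(x,\xi)=\nabla_xF(x,y)$;*

*(c) for each $(x,y)\in E$, equality holds for some $\xi\in[0,1]^n$.*

The main point is to construct an $n$-parameter family of functions whose gradients take every value in a ball at every point.

**Lemma 2.1** *For each $R>0$ there is a continuous function $g:\mathbb R^m\times\mathbb R^n\to\mathbb R$ with the following properties.*

*(i) $|\Delta_{(t,h)}g|\le|t|^2+C|h|^s$.*

*(ii) For all $x\in\mathbb R^m$ and $|p|\le R$, the equation $\nabla_xg(x,\xi)=p$ has a solution $\xi(x,p)\in[0,1]^n$.*

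*(iii) If $n\le m$, then for any given $(\bar x,\bar p)$ with $|\bar p|\le R$, the map $\xi(\cdot,\cdot)$ can be chosen upper Lipschitzian at $(\bar x,\bar p)$.*

**Proof.** It suffices to construct $g_0$ satisfying (ii) and (iii) for $R=1$, together with

$$|\Delta_{(t,h)}g_0|\le C_1(|t|^2+|h|^s).\tag{11}$$

Indeed, $g(x,\xi)=C_1R^2g_0(x/(C_1R),\xi)$ then has all three properties.

For an integer $q$, put

$$M=q^n,\qquad\lambda=M/8,\qquad\beta=2q^m.$$

Since $2n>sm$, we can fix $q$ so large that $\lambda\ge2$ and $2\beta^s<\lambda^2$. The sets of digits and of phases

$$\mathcal D=\{0,2,\dots,\beta-2\}^n,\qquad\mathcal T=\frac{2\pi}M\{0,1,\dots,M-1\}^m$$

both have $q^{mn}$ elements. The cubes $(d+[0,1]^n)/\beta$, $d\in\mathcal D$, are pairwise disjoint modulo $\mathbb Z^n$. Hence there is a smooth $\mathbb Z^n$-periodic map $\Theta:\mathbb R^n\to\mathbb R^m$ that is constant on each cube, with these constants running through $\mathcal T$.

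Given phases $\theta_0,\theta_1,\ldots\in\mathcal T$, let $d^0,d^1,\ldots$ be the corresponding digits. The point $\xi=\sum_{j\ge0}\beta^{-j-1}d^j$ lies in $[0,1]^n$ and satisfies

$$\Theta(\beta^j\xi)=\theta_j\qquad\text{for all }j\ge0.\tag{12}$$

Define

$$g_0(x,\xi)=\sum_{j=0}^\infty\Big(\frac2{\lambda^2}\Big)^j\sum_{i=1}^m\sin\big((\lambda/2)^jx_i+\Theta_i(\beta^j\xi)\big).$$

The function $\sum_i\sin(x_i+\Theta_i(\xi))$ and its second derivatives are bounded. So the second difference of the $j$th term is at most

$$C\Big(\frac2{\lambda^2}\Big)^j\min\big\{1,\ (\lambda/2)^{2j}|t|^2+\beta^{2j}|h|^2\big\}\le C\Big(2^{-j}|t|^2+\Big(\frac{2\beta^s}{\lambda^2}\Big)^j|h|^s\Big)$$

in absolute value. Summing over $j$ gives (11).

With the cosine acting coordinatewise, termwise differentiation gives

$$\nabla_xg_0(x,\xi)=\sum_{j=0}^\infty\lambda^{-j}\cos\big((\lambda/2)^jx+\Theta(\beta^j\xi)\big).$$

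Fix $x$ and $|p|\le1$. We choose the phases successively so as to control the residuals

$$e_j=p-\sum_{l<j}\lambda^{-l}\cos\big((\lambda/2)^lx+\theta_l\big).$$

Suppose that $|e_j|_\infty\le\lambda^{-j}$, as is the case for $j=0$. Each coordinate of $\lambda^je_j$ is the cosine of an angle. We can choose $\theta_j\in\mathcal T$ so that the coordinates of $(\lambda/2)^jx+\theta_j$ are within $\pi/M$ of these angles modulo $2\pi$. Then

$$|e_{j+1}|_\infty\le\lambda^{-j}\pi/M\le\tfrac12\lambda^{-j-1}.\tag{13}$$

Thus $e_j\to0$, and (12) gives (ii).

For (iii), carry out this procedure at $(\bar x,\bar p)$, obtaining phases $\bar\theta_j$ and a point $\bar\xi$. Let $\delta=|p-\bar p|+2|x-\bar x|$ lie in $(0,1/(2\lambda)]$, and let $j\ge1$ be the largest integer with $2\delta\le\lambda^{-j}$. For fixed phases, $e_j$ is Lipschitz in $x$ with constant $\sum_{l<j}2^{-l}\le2$. By (13), the phases $\bar\theta_0,\dots,\bar\theta_{j-1}$ therefore leave a residual $|e_j|_\infty\le\lambda^{-j}$ at $(x,p)$.

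Continuing the procedure from there gives a solution $\xi$ with the same first $j$ digits as $\bar\xi$. Since $n\le m$ implies $\beta\ge\lambda$,

$$|\xi-\bar\xi|\le\sqrt n\,\beta^{-j}\le\sqrt n\,\lambda^{-j}\le2\sqrt n\,\lambda\delta.\qquad\square$$

**Proof of Theorem 2.1.** By (9) and the continuity of $F$, the gradient $\nabla_xF$ exists and is bounded on bounded sets. Put $L=C_0+1$, and choose $R>0$ such that

$$|L^{-1}\nabla_xF(x,y)-2x|\le R\qquad\text{for }(x,y)\in E.\tag{14}$$

With $g$ from Lemma 2.1, define

$$\phi(x,\xi)=L\big(|x|^2+g(x,\xi)\big),\qquad\Psi(x,\xi,y)=F(x,y)-\phi(x,\xi).\tag{15}$$

The estimate for $\phi$ in (a) is immediate. Since $\Delta_t|\cdot|^2=2|t|^2$, we also have

$$\Delta_{(t,h,e)}\Psi\le-|t|^2+C|h|^s+\sigma(e),\qquad\Delta_{(0,h,e)}\Psi\ge-C|h|^s-\sigma(e).\tag{16}$$

In particular, $\Psi+\frac12|x|^2$ is concave in $x$. So $\Psi(\cdot,\xi,y)$ has a unique maximizer, of norm at most $|\nabla_x\Psi(0,\xi,y)|$. By (9), this bound is locally uniform in $(\xi,y)$. Hence

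$$G(\xi,y)=\max_x\Psi(x,\xi,y)$$

is continuous. Assertion (b) holds because a differentiable concave function is maximal exactly at its critical points. Assertion (c) follows from (14) and Lemma 2.1(ii).

It remains to estimate $\Delta G$. If $x$ is the maximizer at $(\xi,y)$, then

$$\Delta_{(h,e)}G(\xi,y)\ge\Delta_{(0,h,e)}\Psi(x,\xi,y).$$

If we write the maximizers at $(\xi,y)\pm(h,e)$ as $x'\pm t$, then

$$\Delta_{(h,e)}G(\xi,y)\le\Delta_{(t,h,e)}\Psi(x',\xi,y).$$

Now (16) completes the proof of (a). $\square$

**Remark 2.1** Let $s\ne1$. A bounded continuous function with $|\Delta_e\theta|\le C|e|^s$ is of class $C^s$ [18, Chapter V, §4]. The same holds for any continuous $\theta$ satisfying this estimate for $|e|\le1$. To see this, take an even smooth mollifier $\chi$ supported in the unit ball. Then $\theta*\chi$ is smooth, while $\theta-\theta*\chi$ is bounded and satisfies the estimate for all $e$.

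**Example 2.1** The inner product satisfies (10) with $\sigma(e)=|e|^2$. Taking $m=3$, $n=2$ and $1<s<4/3$, we obtain continuously differentiable functions $\phi$ and $G$ such that

$$\langle x,y\rangle=\min_{\xi\in\mathbb R^2}\,[\phi(x,\xi)+G(\xi,y)]$$

for all $x,y$ in the unit ball of $\mathbb R^3$.

## 3 A result on the mixed Hessian of marginal functions

Let $Y_1,Y_2$ be Euclidean spaces and let $n\ge1$. For $P:Y_1\times\mathbb R^n\to\overline{\mathbb R}$ and $Q:\mathbb R^n\times Y_2\to\overline{\mathbb R}$, consider

$$\mu(a,b)=\inf_{x\in\mathbb R^n}[P(a,x)+Q(x,b)],\tag{17}$$

with the convention $\infty-\infty=\infty$. The *mixed Hessian* of $\mu$ is the block of its Hessian coupling $a$ with $b$. We write $\mathcal L$ for Lebesgue measure.

**Theorem 3.1** *Let $O\subset Y_1\times Y_2$ be open. Suppose that for each $w=(a,b)\in O$ the infimum (17) is finite and is attained at a point $x_w$.*

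*(a) If $0<s<2$ and $Q(\cdot,b)$ is upper $s$-smooth at $x_w$ for each $w\in O$, then the mixed Hessian has rank less than $2n/s$ at almost every point of $O$ where the Hessian exists.*

*(b) If $Q$ is real-valued and convex, then this rank is at most $n$ at almost every such point.*

Part (a) depends on a counterpart of Lemma 2.1 at the critical exponent.

**Lemma 3.1** *Let $0<s<2$, $sm=2n$ and $K>0$. Let $\Gamma\subset\mathbb R\times\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ be nonempty and compact, and put*

$$\Phi(a,x)=\max_{(\gamma,\alpha,z,y)\in\Gamma}\big[\gamma+\langle\alpha,a\rangle+\langle z,x\rangle-K|x-y|^s\big].$$

*Then the union over $x\in\mathbb R^n$ of the graphs of the convex subdifferentials $\partial\Phi(\cdot,x)$ has measure zero in $\mathbb R^{2m}$.*

**Proof.** Introduce the Moreau envelope and its gradient,

$$\psi(p,x)=\min_a\big[\Phi(a,x)+\tfrac12|p-a|^2\big],\qquad f=\nabla_p\psi.$$

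The function $\psi$ is continuous, and $f$ is bounded and $1$-Lipschitz in $p$. Moreover, $\alpha\in\partial\Phi(\cdot,x)(a)$ if and only if $\alpha=f(a+\alpha,x)$. By a linear change of variables, it suffices to show that

$$Z=\{(p,f(p,x)):p\in\mathbb B,\ x\in I\}$$

is null for every closed ball $\mathbb B\subset\mathbb R^m$ and every closed unit cube $I\subset\mathbb R^n$.

*Step 1 (A supporting inequality).* Fix $(p,x)$ and put $a=p-f(p,x)$. By the formula for the subdifferential of a maximum, $f(p,x)$ is a convex combination of vectors $\alpha$ from elements of $\Gamma$ active at $(a,x)$. We also have

$$|x'-y|^s\le|x-y|^s+\langle\nu,x'-x\rangle+C|x'-x|^s,$$

where $\nu=0$ if $s\le1$, and $\nu$ is the gradient of $|\cdot|^s$ at $x-y$ if $s>1$. Averaging over the active elements gives, for all $(a',x')$,

$$\Phi(a',x')\ge\Phi(a,x)+\langle f(p,x),a'-a\rangle+\langle\zeta,x'-x\rangle-K_1|x'-x|^s.$$

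Here $K_1>0$ is a constant, and $\zeta=\zeta(p,x)$ is bounded, uniformly in $p$, for $x$ in a bounded set.

Add the inequality

$$\tfrac12|p'-a'|^2\ge\tfrac12|p-a|^2+\langle p-a,\ p'-a'-p+a\rangle$$

and minimize over $a'$. This yields

$$\psi(p',x')\ge\psi(p,x)+\langle f(p,x),p'-p\rangle+\langle\zeta(p,x),x'-x\rangle-K_1|x'-x|^s.\tag{18}$$

On the other hand,

$$\psi(p',x')\le\psi(p,x')+\langle f(p,x'),p'-p\rangle+\tfrac12|p'-p|^2.$$

Combine the two with $p'-p=f(p,x)-f(p,x')$, and add the result with $x$ and $x'$ exchanged. We obtain

$$|f(p,x)-f(p,x')|^2\le\langle\zeta(p,x)-\zeta(p,x'),x-x'\rangle+2K_1|x-x'|^s.\tag{19}$$

In particular, $f$ is continuous and $Z$ is compact.

*Step 2 (Small sets have small images).* We claim that

$$\mathcal L\big(f(p,E)\big)\le C\,\mathcal L(E)\qquad\text{for all }p\text{ and all compact }E\subset I.\tag{20}$$

For $0<\rho<1$, put $\kappa=2K_1\rho^{s-2}$ and $\Pi(x)=x+\zeta(p,x)/(2\kappa)$. Since $|x-x'|^s\le\rho^s+\rho^{s-2}|x-x'|^2$, inequality (19) implies

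$$|f(p,x)-f(p,x')|^2\le2K_1\rho^s+\kappa|\Pi(x)-\Pi(x')|^2.$$

Divide $\mathbb R^n$ into cubes of side $\rho$. The points sent by $\Pi$ into any one cube have an image under $f(p,\cdot)$ of diameter at most $C\rho^{s/2}$. This image lies in a ball of measure $C\rho^{sm/2}=C\rho^n$.

On $I$ we have $|\Pi(x)-x|\le C\rho^{2-s}$. So all cubes meeting $\Pi(E)$ lie within distance $C\rho^{2-s}+\sqrt n\,\rho$ of $E$. Hence $\mathcal L(f(p,E))$ is at most $C$ times the measure of this neighborhood of $E$. Letting $\rho\to0$ proves (20).

*Step 3 (An improved modulus of continuity in the mean).* Put

$$\omega(\rho)=\sup_{|h|_\infty\le\rho}\int_{\mathbb B\times I}|f(p,x+h)-f(p,x)|\,dp\,dx.$$

We claim that

$$\omega(2^{-j})=o(2^{-js/2}).\tag{21}$$

In this step $\Delta_h$ stands for $\Delta_{(0,h)}$, with $|h|\le1$. Let $\mathcal K\subset\mathbb R^m\times\mathbb R^n$ be any compact set, and let $\chi\ge0$ be a smooth compactly supported function equal to $1$ on $\mathcal K$. By (18), $\Delta_h\psi\ge-2K_1|h|^s$, so $|\Delta_h\psi|\le\Delta_h\psi+4K_1|h|^s$. Since $\int\chi\,\Delta_h\psi=\int\psi\,\Delta_h\chi=O(|h|^2)$, we get

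$$\int_{\mathcal K}|\Delta_h\psi|\le C|h|^s.\tag{22}$$

For $0<\tau\le1$, let $f_\tau$ be the vector of central difference quotients

$$\frac{\psi(p+\tau\mathbf e_i,x)-\psi(p-\tau\mathbf e_i,x)}{2\tau},\qquad i=1,\dots,m,$$

where $\mathbf e_i$ are the coordinate vectors. We have $|f_\tau-f|\le\sqrt m\,\tau$. Wherever $f(\cdot,x)$ is differentiable, the quadratic Taylor terms cancel and $f_\tau-f=o(\tau)$. Rademacher's theorem and dominated convergence give

$$\int_{\mathcal K}|f_\tau-f|=o(\tau).\tag{23}$$

Applying (22) and (23) on the closed unit neighborhood of $\mathcal K$, we find

$$\int_{\mathcal K}|\Delta_hf|\le\int_{\mathcal K}|\Delta_h(f-f_\tau)|+\int_{\mathcal K}|\Delta_hf_\tau|\le o(\tau)+C|h|^s/\tau.$$

Take $\tau=\Lambda|h|^{s/2}$, let $h\to0$, and then let $\Lambda\to\infty$. This shows that $\int_{\mathcal K}|\Delta_hf|=o(|h|^{s/2})$.

The identity

$$2[f(p,x+h)-f(p,x)]=f(p,x+2h)-f(p,x)-\Delta_hf(p,x+h)$$

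now gives $2\omega(\rho)\le\omega(2\rho)+o(\rho^{s/2})$. So the numbers $\epsilon_j=2^{js/2}\omega(2^{-j})$ satisfy $\epsilon_j\le2^{s/2-1}\epsilon_{j-1}+o(1)$. Since $s<2$, they tend to zero, which is (21).

*Step 4 (Conclusion).* Divide $I$ into $\rho^{-n}$ closed cubes $I'$ of side $\rho=2^{-j}$. Let $f_{I'}(p)$ be the mean of $f(p,\cdot)$ over $I'$. Then

$$\int_{\mathbb B}\sum_{I'}\int_{I'}|f(p,x)-f_{I'}(p)|\,dx\,dp\le2^n\omega(\rho).$$

Fix $\eta>0$ and consider the compact sets

$$E_p=\bigcup_{I'}\{x\in I':|f(p,x)-f_{I'}(p)|\ge\eta\rho^{s/2}\}.$$

By (21) and Markov's inequality, $\int_{\mathbb B}\mathcal L(E_p)\,dp\to0$ as $j\to\infty$. The set $f(p,I\setminus E_p)$ is covered by $\rho^{-n}$ balls of radius $\eta\rho^{s/2}$. Using (20) and $sm=2n$, we obtain

$$\mathcal L(Z)=\int_{\mathbb B}\mathcal L(f(p,I))\,dp\le C\int_{\mathbb B}\mathcal L(E_p)\,dp+C\eta^m.$$

Let $j\to\infty$ and then $\eta\to0$. $\square$

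**Proof of Theorem 3.1.** Put $m=\lceil2n/s\rceil$ in case (a) and $m=n+1$ in case (b). In case (a) we may decrease $s$ so that $sm=2n$. Suppose, for a contradiction, that the set where the mixed Hessian has rank at least $m$ is not null.

*Step 1 (Reduction to sets of subgradients).* For an integer $j\ge1$, let $E_j$ be the set of points $w$ with the following properties: the open ball of radius $1/j$ about $w$ lies in $O$; the function $\mu$ is differentiable at $w$; the quantities $|w|$, $|\mu(w)|$, $|\nabla\mu(w)|$ are at most $j$; and

$$|\mu(w')-\mu(w)-\langle\nabla\mu(w),w'-w\rangle|\le j|w'-w|^2\quad\text{for }|w'-w|<1/j.\tag{24}$$

Passing to the limit in (24) shows that $E_j$ is compact. Every point of $O$ where $\mu$ has a Hessian belongs to some $E_j$.

Write $E_j$ as a finite union of compact pieces $E$ of diameter less than $1/(2j)$. For $w,w'\in E$, comparing their two expansions on the ball of radius $|w-w'|$ about $w$ gives

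$$|\nabla\mu(w)-\nabla\mu(w')|\le5j|w-w'|.$$

By Whitney's extension theorem [18, Chapter VI, Theorem 4], this bound and (24) provide a function $\tilde\mu$ with Lipschitz gradient such that $\tilde\mu=\mu$ and $\nabla\tilde\mu=\nabla\mu$ on $E$. Almost every point of $E$ is a density point at which $\nabla\tilde\mu$ is differentiable. At such a point the Hessian of $\mu$, if it exists, equals that of $\tilde\mu$.

Consequently, for some piece $E$, a fixed $m\times m$ minor of the mixed Hessian of $\tilde\mu$ is nonzero on a measurable subset of $E$ of positive measure. By Fubini's theorem we may freeze the coordinates not involved in this minor and assume that $Y_1=Y_2=\mathbb R^m$. The area formula then shows that both sets

$$Z_1=\{(a,\nabla_a\mu(a,b)):(a,b)\in E\},\qquad Z_2=\{(b,\nabla_b\mu(a,b)):(a,b)\in E\}$$

have positive measure in $\mathbb R^{2m}$.

*Step 2 (Case (a)).* Add $j|a|^2$ to $\mu$ and to $P$. This changes $Z_1$ by an invertible linear map. For $w=(a,b)$ and $w'=(a',b')$ in $E$, the point $(a,b')$ lies in $O$, and (24) now gives

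$$\mu(a,b')\ge\mu(w')+\langle\alpha_{w'},a-a'\rangle,\qquad\text{where }\alpha_{w'}=\nabla_a\mu(w').\tag{25}$$

Put $P_w=P(a,x_w)$, which is finite, and let $z_w$ be a vector as in (6) for $Q(\cdot,b)$ at $x_w$. The set $E$ is a countable union of sets $E'$, each with a constant $K$, such that $|x_w|,|z_w|,|P_w|\le K$ on $E'$ and

$$Q(x_w,b')\le Q(x_{w'},b')+\langle z_{w'},x_w-x_{w'}\rangle+K|x_w-x_{w'}|^s\tag{26}$$

for all $w,w'\in E'$. To obtain these sets, first fix an integer $K$ for which the bounds hold and (6) is valid within distance $1/K$. Then confine $x_w$ to a cube of diameter less than $1/K$. The sets $E'$ need not be measurable.

We have $\mu(a,b')\le P_w+Q(x_w,b')$ and $\mu(w')=P_{w'}+Q(x_{w'},b')$. Together with (25) and (26), these give $P_w\ge\ell_{w'}(a,x_w)$, where

$$\ell_{w'}(a,x)=P_{w'}+\langle\alpha_{w'},a-a'\rangle-\langle z_{w'},x-x_{w'}\rangle-K|x-x_{w'}|^s.$$

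Equality holds for $w'=w$. Hence $\Phi=\sup_{w'\in E'}\ell_{w'}$ satisfies $\Phi(a,x_w)=\ell_w(a,x_w)$, and so

$$\alpha_w\in\partial\Phi(\cdot,x_w)(a)\qquad\text{for all }w=(a,b)\in E'.$$

The coefficients of the $\ell_{w'}$ form a bounded set. Taking its closure puts $\Phi$ in the form required by Lemma 3.1. Thus $\{(a,\alpha_w):w\in E'\}$ is null. It follows that $Z_1$ is null, contrary to Step 1.

*Step 3 (Case (b)).* Let $w=(a,b)\in E$. We have $Q(x_w,\cdot)\ge\mu(a,\cdot)-P(a,x_w)$, with equality at $b$. Hence $\nabla_b\mu(w)$ is a Fréchet subgradient, and so a convex subgradient, of $Q(x_w,\cdot)$ at $b$. By the chain rule for finite convex functions, there is $z$ with $(z,\nabla_b\mu(w))\in\partial Q(x_w,b)$.

The graph of $\partial Q$ is a Lipschitz image of $\mathbb R^{n+m}$ [14], and $Z_2$ lies in a projection of this graph. Since $n+m<2m$, the set $Z_2$ is null. This again contradicts Step 1. $\square$

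**Example 3.1** The infimum in Theorem 3.1 must be attained. Let $\gamma:\mathbb R\to\mathbb R^m$ be a smooth curve with dense image, and put

$$P(a,x)=\tfrac12|a|^2+\langle a,\gamma(x)\rangle,\qquad Q(x,b)=\tfrac12|b-\gamma(x)|^2.$$

Then $P+Q=\langle a,b\rangle+\frac12|a-b+\gamma(x)|^2$. So $\mu(a,b)=\langle a,b\rangle$ has mixed Hessian of rank $m$, although $n=1$ and the data are smooth.

## 4 Proofs of Theorems 1.1–1.3

**Proof of Theorem 1.1.** The inequalities for $n_k$ are strict, so we may increase $s$ slightly and assume that $s\ne1$. The paths generated by $(u,w)\in\Omega\times D$ form a bounded set. Multiply the costs by smooth compactly supported functions equal to $1$ on sufficiently large balls. This leaves $J$ unchanged on $\Omega\times D$ and makes the gradients of the costs globally Lipschitz.

*Step 1 (Construction of the costs).* Put $\phi_N(x,\xi)=h_N(x)$. Suppose that $\phi_{k+1}$ has been constructed and satisfies the estimate in Theorem 2.1(a). With $y_k=(u_k,w_k,\xi_{k+1})$, define

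$$F_k(x,y_k)=h_k(x,u_k,w_k)+\phi_{k+1}(A_kx+B_ku_k+T_kw_k,\ \xi_{k+1}).$$

This function satisfies (10) with $\sigma(e)=C(|e|^2+|e|^s)$. Let $E_k$ be the bounded set of pairs $(x_k,y_k)$ obtained from $(u,w)\in\Omega\times D$ and $\xi_{k+1}\in[0,1]^{n_{k+1}}$.

For $k=N-1,\dots,1$, Theorem 2.1 applied to $F_k$ and $E_k$ with $n=n_k$ gives functions $\phi_k$ and $G_k$. For $k=0$, put $G_0(\xi_0,y_0)=F_0(c,y_0)$. The new costs are

$$\tilde h_k(\xi_k,u_k,v_k,w_k)=G_k\big(\xi_k,u_k,w_k,\tilde A_k\xi_k+v_k+\tilde T_kw_k\big),\qquad\tilde h_N=0.\tag{27}$$

They are of class $C^s$ by Theorem 2.1(a) and Remark 2.1.

*Step 2 (Equality of the values).* Fix $(u,w)\in\Omega\times D$, with original path $x$. By (7), choosing $v$ amounts to choosing $\xi_1,\dots,\xi_N$ freely. The definition of $F_k$ gives

$$\sum_{k=0}^{N-1}F_k(x_k,y_k)=J(u,w)+\sum_{k=1}^{N-1}\phi_k(x_k,\xi_k).$$

Therefore

$$\tilde J(u,v,w)=J(u,w)+\sum_{k=1}^{N-1}\big[\phi_k(x_k,\xi_k)+G_k(\xi_k,y_k)-F_k(x_k,y_k)\big].\tag{28}$$

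Each bracket is nonnegative by Theorem 2.1(b). Starting from $\xi_N=0$, Theorem 2.1(c) lets us choose $\xi_{N-1},\dots,\xi_1$ successively in the unit cubes so that all the brackets vanish. This proves (8). Since $\Omega$ is compact, the minimum over $u$ is attained, and the new problem realizes $V$ on $D$.

*Step 3 (Selections).* Observe that

$$\nabla_xF_k(x_k,y_k)=\nabla_xh_k(x_k,u_k,w_k)+A_k^*\nabla_x\phi_{k+1}(x_{k+1},\xi_{k+1}).$$

By Theorem 2.1(b) and backward induction, all the brackets in (28) vanish if and only if

$$\nabla_x\phi_k(x_k,\xi_k)=z_k^*,\qquad k=1,\dots,N-1,\tag{29}$$

where $z^*$ solves the adjoint equation (5). In view of (15), this reads

$$\nabla_xg_k(x_k,\xi_k)=z_k^*/L_k-2x_k,$$

with $g_k,L_k,R_k$ taken from the proof of Theorem 2.1. By Step 2, $z_k^*$ is the value of $\nabla_xF_k$ at a point $(x_k,y_k)\in E_k$. So the right side has norm at most $R_k$, by (14).

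The pairs $(x_k,z_k^*)$ are Lipschitz functions of $(u,w)$. If a selection $u(w)$ of optimal controls is upper Lipschitzian at $\bar w$, then Lemma 2.1(iii) gives solutions $\xi_k(w)$ of (29) with the same property. Take $\xi_N(w)=0$. The controls $v_k(w)$ determined by (7) are upper Lipschitzian at $\bar w$ as well, and $(\xi(w),u(w),v(w))$ is optimal by (28). $\square$

**Proof of Theorem 1.2.** Write $a=(w_0,\dots,w_{k-1})$ and $b=(w_k,\dots,w_{N-1})$. Let $P(a,x)$ be the infimum of the cost of the first $k$ stages over admissible controls leading to $x_k=x$. Let $Q(x,b)$ be the infimum of the remaining cost starting from $x_k=x$. Then $V$ has the form (17) with $n=\dim X_k$.

If $w\in O$ and $(x,u)\in S(w)$, then the infimum in (17) is attained at $x_k$, and $Q(x_k,b)$ is the remaining cost of this solution. Keep $u_k,\dots,u_{N-1}$ fixed and vary the state at time $k$. The remaining cost is then a function that majorizes $Q(\cdot,b)$ and agrees with it at $x_k$.

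The later states are affine functions of the state at time $k$. So, for the solution specified in (a), this majorant is upper $s$-smooth at $x_k$, and hence so is $Q(\cdot,b)$. Theorem 3.1(a) now gives (a).

In case (b), $Q$ is convex, is never $+\infty$, and is finite at some point. It is therefore real-valued, and Theorem 3.1(b) applies. $\square$

**Proof of Theorem 1.3.** For necessity, fix $k$, split $w=(a,b)$ as above, and apply Theorem 1.2(a) to $V(a,b)=\sum_{i=1}^{d_k}a_ib_i$.

For sufficiency, we may assume as before that $s\ne1$ and that $\nabla V$ is globally Lipschitz. Call a continuous function of some of the variables $w_j,\xi_j$ *admissible* if its second differences are bounded in absolute value by $C(|t|^2+|h|^s)$. Here $t$ is the increment of the $w$-variables and $h$ is that of the $\xi$-variables.

Let $F(x,y)$ be admissible, where $x$ is a group of $w$-variables of total dimension $d_k$. Theorem 2.1 gives admissible functions with

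$$F(x,y)\le\phi(x,\xi_k)+G(\xi_k,y).$$

Equality holds for some $\xi_k\in[0,1]^{n_k}$ whenever $w\in O$ and the $\xi$-variables of $F$ lie in their unit cubes. We call this *splitting off $x$ by $\xi_k$*.

Choose $l\in\{0,\dots,N-1\}$ so that $d_k$ is the dimension of $(w_0,\dots,w_{k-1})$ for $k\le l$, and that of $(w_k,\dots,w_{N-1})$ for $k>l$.

If $l\ge1$, split off $(w_0,\dots,w_{l-1})$ from $V$ by $\xi_l$. From the resulting function $\phi$, split off $(w_0,\dots,w_{l-2})$ by $\xi_{l-1}$, and continue down to $\xi_1$.

If $l\le N-2$, take the term that contains $w_l,\dots,w_{N-1}$ and split off $(w_{l+1},\dots,w_{N-1})$ by $\xi_{l+1}$. From the resulting function $\phi$, split off $(w_{l+2},\dots,w_{N-1})$ by $\xi_{l+2}$, and continue up to $\xi_{N-1}$.

We arrive at admissible functions $G_k$ such that

$$V(w)=\min_\xi\sum_{k=0}^{N-1}G_k(\xi_k,w_k,\xi_{k+1})\qquad\text{for }w\in O,$$

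where $\xi_0$ and $\xi_N$ do not actually occur. The minimum is attained by choosing the $\xi_k$ in the order in which they were introduced. Define the costs by (27), omitting $u_k$. They are of class $C^s$ by Remark 2.1. $\square$

We close with an example for Corollary 1.1.

**Example 4.1** Consider an inventory of $m$ goods:

$$\begin{cases}\displaystyle\sum_{k=0}^{N-1}|u_k|^2+|x_N|^2\to\min,\\ x_{k+1}=x_k+u_k-w_k\in\mathbb R^m,\quad|u_k|\le1,\\ x_0=0.\end{cases}$$

On $O=\{w:|w_k|<1\text{ for all }k\}$, the optimal controls are $u_k=(N+1)^{-1}\sum_jw_j$, and

$$V(w)=\frac1{N+1}\,|w_0+\dots+w_{N-1}|^2.$$

Thus $r_k(V,O)=m$ for $1\le k\le N-1$. Every realization of $V$ on $O$ with convex data, or with $C^{1,1}$ costs, needs at least $m$ states at each of these times. With differentiable costs, the least number is $\lfloor m/2\rfloor+1$. For three goods, two states suffice exactly when $s<4/3$, and one state suffices exactly when $s<2/3$.

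In the reduced problem with $C^1$ costs we may take the $\tilde T_k$ surjective. Its control sets are convex, hence normally regular. Its solution map has an upper Lipschitzian selection at every point of $O$, by Theorem 1.1. So the dimension $\lfloor m/2\rfloor+1$ is attained by a problem that satisfies all the hypotheses of the main theorem of [10].
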